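# The effective sample size of an admissible set: minimax limits of clone-censor-weight without a weight model

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone-censor-weight analyses often declare many treatment trajectories admissible, so that more patients count as adherent. We determine how much this gains when the treatment and censoring mechanisms are unknown and follow no model. The analyst may target any intervention compatible with the admissible set, even one chosen from the data.

For a fixed number $\tau$ of visits, finitely many treatments and no covariates, we find the minimax risk, up to constants, for every admissible set. The result covers survival probabilities and restricted mean survival times, and is expressed through an explicit effective sample size. If $M$ equally rare trajectories differ from the first visit on, admitting all of them divides the sample size needed for consistency by $M^{1/\tau}$, rather than by $M$. This holds even when they all give the same value of the estimand. For the survival probability under rules that leave no choice after the first visit, one binary time-varying confounder lowers the gain to $M^{1/(2^\tau-1)}$. An estimator without weights attains these rates and comes with finite-sample confidence intervals.

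## 1 Introduction

Emulating a target trial requires a definition of adherence (Hernán and Robins, 2016). The clone-censor-weight (CCW) method censors each patient's clone when it stops adhering, and corrects the resulting selection by inverse probability weighting (Cain et al., 2010). Few patients follow any one trajectory exactly, so protocols usually tolerate delays, missed doses or alternative products. The estimand then depends on how patients are spread over the tolerated trajectories (Wanis et al., 2024; Webster-Clark et al., 2024).

Meah et al. (2026) describe such a protocol by an admissible set $\Omega$ and a family $\mathcal Q(\Omega)$ of compatible stochastic interventions. They motivate broad admissible sets as a remedy for poor positivity. They prove that CCW is consistent with known weights, and that it is asymptotically normal, with a valid bootstrap, under a correct weight model of fixed dimension. Overgaard and Pedersen (2026) add sandwich variances for such models. These results leave open how much of the benefit of a broad admissible set comes from the data and how much from the weight model.

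This work answers that question for the least demanding target in the framework: the value of *some* compatible intervention. Suppose there are no covariates and the horizon $\tau$ is fixed. Let $\mu(a)$ be a lower bound on the probability of following the admissible trajectory $a$ into the last interval. Let $\mu(a[t])$ be the total $\mu$-mass of the trajectories that share their first $t$ actions with $a$. If the total mass of $\mu$ is bounded away from one, we show that the minimax squared error from $n$ patients is of order $\min(1,1/n_{\rm eff})$, where

$$
n_{\rm eff}=n\sum_{a\in\Omega}\mu(a)\prod_{t=1}^{\tau-1}\min\{1,\;n\mu(a[t])\}. \tag{1}
$$

The lower bound holds for laws under which all admissible trajectories have the same value and known weights would give squared error at most $1/(n\sum_a\mu(a))$. The product in (1) is therefore the price of not knowing the weights.

The closest earlier results concern adjustment for high-dimensional covariates. Robins and Ritov (1997) showed that knowledge of the selection probabilities can be indispensable there. For a point treatment and a confounder with $M$ levels, Zeng et al. (2024) prove a lower bound of order $1/n+M^2/(n\log n)^2$ for the average effect, when $M\lesssim n\log n$. Under effect homogeneity they attain $1/n+M/n^2$.

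In our problem the difficulty is created by the admissible set, and the analyst is free to choose the target. For $M$ trajectories of probability of order $1/M$ that differ from the first visit on, (1) gives the rate $1/n+M^{\tau-1}/n^\tau$, capped at one. This has the form of their homogeneous rate when $\tau=2$. To our knowledge, the higher exponents and the two-sided bound for every admissible set are new.

Our estimator joins intervals observed in different patients. That idea comes from off-policy evaluation (Fonteneau et al., 2010; Mandel et al., 2016). Our lower bounds use two priors with matching moments (Lepski et al., 1999; Tsybakov, 2009; Wu and Yang, 2016). The main new ingredient is an explicit way to split a survival probability into random factors along a tree, so that the product is the same on every branch but is invisible to low-order moments that omit a visit.

Section 2 gives the setting, and Section 3 presents the estimator and the minimax theorem. Section 4 treats time-varying confounding, and Section 5 works out a two-visit example. Proofs are in the appendices.

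## 2 Setting

### 2.1 General notations

We observe $n$ independent patients with records

$$
A_0,\quad C_1,Y_1,A_1,\quad\dots,\quad C_\tau,Y_\tau .
$$

The treatment $A_t$ lies in a finite set $\mathcal A_t$. The variables $C_t$ and $Y_t$ indicate natural censoring and the event by time $t$, and either one ends follow-up. We set $Y_0=0$. Covariates are absent until Section 4.

### 2.2 Admissible trajectories and compatible values

An *admissible set* is a nonempty $\Omega\subset\mathcal A_0\times\dots\times\mathcal A_{\tau-1}$. For $a\in\Omega$, we call $a[t]=(a_0,\dots,a_{t-1})$ a *node of depth $t$*. The nodes form a tree whose leaves are the admissible trajectories.

A patient is *at risk* at a node $u$ of depth $t\ge1$ if $(A_0,\dots,A_{t-1})=u$ and $Y_{t-1}=C_t=0$. Let $r(u)$ be the probability of this event, and let $\pi(u)$ be the conditional probability that $Y_t=0$ given it.

**Assumption 1 (Identification).** Consistency, sequential ignorability and conditionally independent censoring hold, as in Assumptions 1–3 of Meah et al. (2026).

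**Assumption 2 (Positivity profile).** For a function $\mu:\Omega\to(0,1)$, we have $r(a)\ge\mu(a)$ for all $a\in\Omega$. The total mass $|\mu|=\sum_a\mu(a)$ is at most a fixed $\alpha<1$.

We write $\mu(u)$ for the total mass of the trajectories through $u$, so that $r(u)\ge\mu(u)$.

A compatible intervention $q\in\mathcal Q(\Omega)$ gives positive probability to exactly the admissible actions at each history. Without covariates, it amounts to a positive probability vector $(q(a))_{a\in\Omega}$. The g-formula (Robins, 1986) gives its survival curve:

$$
S^q(t)=\sum_{a\in\Omega}q(a)S^a(t),\qquad S^a(t)=\prod_{s=1}^t\pi(a[s]). \tag{2}
$$

Assumption 1 serves only to interpret (2). It does not restrict the observed law, since any observed law can be generated sequentially from independent noises.

Fix nonnegative $\omega_1,\dots,\omega_\tau$ with sum one and $\omega_\tau>0$. Our estimands are

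$$
\theta^q=\sum_{t=1}^\tau\omega_tS^q(t),\qquad \theta^a=\sum_{t=1}^\tau\omega_tS^a(t).
$$

Taking $\omega_\tau=1$ gives the survival probability. Taking $\omega_t=1/\tau$ gives the restricted mean survival time divided by $\tau$.

**Definition 1 (Compatible values).** For an observed law $P$, let

$$
I(P)=\Big[\min_{a\in\Omega}\theta^a,\ \max_{a\in\Omega}\theta^a\Big].
$$

This interval is the closure of $\{\theta^q:q\in\mathcal Q(\Omega)\}$.

### 2.3 Minimax framework

For a class $\mathcal P$ of observed laws, define

$$
\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[\operatorname{dist}(\hat\theta,I(P))^2\big].
$$

A lower bound on $\mathcal R_n$ applies to every compatible target, whether it is fixed in advance, depends on $P$, or is selected from the sample. In particular, it applies to the natural intervention targeted by standard CCW.

The natural CCW weight of a patient who has adhered through time $t-1$ is $W_{t-1}=\prod_{s<t}(p^\Omega_s\,p^C_{s+1})^{-1}$. Here $p^\Omega_s$ is the conditional probability of taking an admissible action, and $p^C_{s+1}$ is that of remaining uncensored. Other patients have weight zero.

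**Definition 2 (Models).** The class $\mathcal P(\mu)$ contains all laws satisfying Assumption 2. Its subclass $\mathcal P_0(\mu)$ contains those for which:

1. $I(P)$ is a single point;
2. all natural CCW weights are at most $1/|\mu|$;
3. natural censoring occurs only after decisions at which every action was admissible.

If the protocol excludes some action at every decision, laws in $\mathcal P_0(\mu)$ have no natural censoring.

*Remark 1.* The class $\mathcal P_0(\mu)$ is easy when the weights are known. By the identification lemma of Meah et al. (2026), the variable $\sum_t\omega_tW_{t-1}\mathbf 1\{C_t=Y_t=0\}$ is unbiased for the value of the natural intervention. It lies in $[0,1/|\mu|]$ and has mean at most one. Its sample average thus has variance at most $1/(n|\mu|)$.

## 3 Minimax risk of an admissible set

### 3.1 The effective sample size

Formula (1) can be read in terms of immortal time. A patient selected for having followed $a$ into the last interval has necessarily survived the earlier intervals. Evidence about each of those intervals must come from another patient on the same branch. Such a patient is available at depth $t$ with probability of order $\min\{1,n\mu(a[t])\}$. The following estimator is built on this observation.

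### 3.2 Definition of the relay estimator

Split the sample into $\tau$ folds of $\lfloor n/\tau\rfloor$ patients.

**Definition 3 (Relay).** A relay for $a\in\Omega$ is a sequence of patients $(i_1,\dots,i_\tau)$ such that $i_t$ belongs to fold $t$ and is at risk at $a[t]$.

Let $\mathcal G$ record, for each $t$ and each patient in fold $t$, the node of depth $t$ at which that patient is at risk, if any. Using only $\mathcal G$, choose a largest family of pairwise disjoint relays, and let $N$ be its size. Appendix A.1 shows that one pass from the leaves to the root finds such a family.

Relay $j$, with members $(i_1,\dots,i_\tau)$, defines the survival indicators $Z_j(t)=\prod_{s\le t}(1-Y_{i_s,s})$. For $N\ge1$ and $\gamma\in(0,1)$, set

$$
\hat\theta_{\rm rel}=\frac1N\sum_{j=1}^N\sum_{t=1}^\tau\omega_tZ_j(t),
\qquad
\hat I_\gamma=\Big[\hat\theta_{\rm rel}\pm\sqrt{\tfrac{\log(2/\gamma)}{2N}}\,\Big].
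$$

For $N=0$, set $\hat\theta_{\rm rel}=1/2$ and $\hat I_\gamma=[0,1]$. The construction does not use $\mu$.

**Proposition 4.** *Let $P\in\mathcal P(\mu)$, and let $\hat q$ be the empirical distribution of the trajectories of the chosen relays. Conditionally on $\mathcal G$, if $N\ge1$, the estimator $\hat\theta_{\rm rel}$ has mean $\theta^{\hat q}\in I(P)$ and variance at most $1/(4N)$. Moreover, $\hat I_\gamma$ contains $\theta^{\hat q}$ with conditional probability at least $1-\gamma$.*

The intervention $\hat q$ lies in the closure of $\mathcal Q(\Omega)$ and can be reported with the estimate.

### 3.3 Minimax results

**Theorem 5.** *In the setting of Section 2, there are constants $c=c(\tau,\omega,\alpha)>0$ and $C=C(\tau)$ such that the following statements hold for all $\Omega$, $\mu$ and $n\ge1$.*

1. *The minimax risks satisfy*
$$
c\min(1,n_{\rm eff}^{-1})\le\mathcal R_n(\mathcal P_0(\mu))\le\mathcal R_n(\mathcal P(\mu))\le C\min(1,n_{\rm eff}^{-1}),
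$$
*and the relay estimator attains the upper bound.*

2. *Let $\gamma\le1/4$. Every confidence interval with coverage at least $1-\gamma$ over $\mathcal P_0(\mu)$ has worst-case expected length at least $c\min(1,n_{\rm eff}^{-1/2})$. Over $\mathcal P(\mu)$, the expected length of $\hat I_\gamma$ is at most $C\sqrt{\log(2/\gamma)}\min(1,n_{\rm eff}^{-1/2})$.*

The lower bounds apply to every procedure, including CCW with estimated weights and bootstrap intervals. Two special cases follow by evaluating (1). The symbol $\asymp$ hides the constants of the theorem.

**Corollary 6.** *Fix $\tau$, $\omega$ and $\alpha$.*

1. *If $\Omega$ consists of $M$ trajectories with distinct first actions and $\mu\equiv p$, then*
$$
\mathcal R_n(\mathcal P(\mu))\asymp\min\Big\{1,\ \frac1{Mnp}+\frac1{M(np)^\tau}\Big\}.
$$
*Uniform consistency is possible if and only if $np\,M^{1/\tau}\to\infty$.*

2. *If $\Omega$ is a product set with $M_t$ nodes of depth $t$, and $\mu$ is uniform with mass $\alpha$, then*
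$$
\mathcal R_n(\mathcal P(\mu))\asymp\min\Big\{1,\ \frac1n\prod_{t=1}^{\tau-1}\Big(1+\frac{M_t}{n}\Big)\Big\}.
$$

In the first case, a single trajectory requires $np\to\infty$. With known weights, $npM\to\infty$ suffices on $\mathcal P_0(\mu)$. Without them, only the $\tau$-th root of this gain remains.

With binary treatments, large admissible sets require long follow-up. The next bounds do not depend on the horizon.

**Proposition 7.** *Let treatment be binary, $\omega_\tau=1$ and $\mu\equiv p$. Suppose that the $M$ admissible trajectories have distinct prefixes of length $\tau-k$, where $1\le k<\tau$. Then*

$$
c(k,\alpha)\min\Big\{1,\frac1{M(np)^k}\Big\}\le\mathcal R_n(\mathcal P_0(\mu))\le\mathcal R_n(\mathcal P(\mu))\le\frac3{np}.
$$

*The lower bound holds among laws without natural censoring. The upper bound is achieved by the Kaplan–Meier estimator along any one fixed admissible trajectory.*

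*Example 1 (Proportion of doses taken).* Consider the rule "take at least 80% of $m$ scheduled doses, then stay off treatment for $k$ visits", with $k\ge2$ fixed. Here $M=\sum_{j\le m/5}\binom mj=e^{(h+o(1))m}$, where $h=\frac15\log5+\frac45\log\frac54>\frac12$.

Take $p=0.99/M$. On $\mathcal P_0(\mu)$, at least 99% of patients adhere and no weight exceeds $1.011$. Nevertheless, uniform consistency requires $n/M^{1-1/k}\to\infty$, so the sample size must be exponential in $m$.

*Example 2 (Grace period).* For the rule "start at one of the first $m$ visits and then continue", with $\tau=m+k$, we have $M=m$. For every fixed $k$, the grace period reduces the order of the sample size needed for uniform consistency by at most $m^{1/k}$.

*Remark 2.* On $\mathcal P_0(\mu)$, trajectories share the value of the estimand, but their events may occur at different times. Voinot et al. (2026) make the stronger assumption that admissible trajectories produce identical potential outcomes. Hazards can then be pooled across branches, and our lower bound does not cover that smaller model.

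## 4 Time-varying confounding

We now record a covariate $X_t\in\{1,\dots,L\}$ after $Y_t$, for $1\le t\le\tau$. It may depend on the past and may affect all later treatments, censoring and events. There is no baseline covariate.

We consider rules that admit $M$ actions at time $0$ and exactly one action after each later admissible history. At least one action is excluded at every decision. Such a rule is a union of $M$ deterministic, possibly dynamic, *versions*. Their survival probabilities $S^j(\tau)$ are given by the g-formula, and $I(P)=[\min_jS^j(\tau),\max_jS^j(\tau)]$.

Let $\mathcal T$ be the set of covariate histories of lengths $0,\dots,\tau-1$, and let

$$
d=|\mathcal T|=1+L+\dots+L^{\tau-1}.
$$

For $b\in\mathcal T$ of length $t-1$, a patient is *at risk at $(j,b)$* if the patient has followed version $j$ through time $t-1$, has covariate history $b$, and has $Y_{t-1}=C_t=0$. Let $\mathcal P_L(p)$ be the class of laws under which each such event has probability at least $pL^{1-t}$, where $0<Mp\le\alpha$.

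**Theorem 8.** *For these rules and the survival probability at $\tau$,*

$$
\mathcal R_n(\mathcal P_L(p))\asymp\min\Big\{1,\ \frac1{Mnp}+\frac1{M(np)^d}\Big\},
$$

*with constants depending only on $\tau$, $L$ and $\alpha$. The lower bound holds among laws without natural censoring under which all $S^j(\tau)$ are equal.*

A binary confounder gives $d=2^\tau-1$. With four visits, for instance, the gain from admitting $M$ versions falls from $M^{1/4}$ to $M^{1/15}$.

## 5 A worked example

The constants in the general lower bounds are small, so we give an example with a sizeable effect. Let $\tau=2$. Each patient starts one of $M$ products, chosen uniformly, and adherence means continuing that product at the next visit. Consider three types of product.

| Type | First hazard | Probability of continuing | Second hazard | $S^a(2)$ | Observed outcome probabilities |
|---|---|---|---|---|---|
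| Early risk | 1/2 | 1 | 0 | 1/2 | (1/2, 0, 0, 1/2) |
| Late risk | 0 | 1/4 | 1/2 | 1/2 | (0, 3/4, 1/8, 1/8) |
| Reference | 1/4 | 1/2 | 1/6 | 5/8 | (1/4, 3/8, 1/16, 5/16) |

The four outcomes are an event at time 1, discontinuation, an event at time 2 while adherent, and adherent survival. All patients who discontinue have the same subsequent record.

In one population, every product has the reference type. In another, each product is assigned early or late risk by an independent fair coin. Every compatible intervention has survival $5/8$ in the first population and $1/2$ in the second.

The reference outcome vector is the average of the other two. After averaging over the coins, the two samples therefore have the same law unless two patients share a product. If $n\le\sqrt M$, this happens with probability at most $1/2$. Every estimator then errs by at least $1/16$ with probability at least $1/4$ in one of the populations.

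Now let $\sqrt M\ll n\ll M$ in the second population, and apply CCW with a saturated model for continuation. All but $o_P(n)$ patients are alone in their product, and they have weight one while adherent. The total weight of the others is at most their number. The CCW estimator thus converges to $\frac34\cdot\frac{5/16}{3/8}=\frac58$, which is the value of no compatible intervention. Bladt et al. (2026) give a related example in which a pooled Kaplan–Meier limit leaves the range of the group-specific curves. By Corollary 6 with $p=1/(4M)$, the relay estimator converges to $1/2$.

## 6 Discussion

Three questions remain open. First, our matching bounds fix the horizon, and their constants deteriorate as it grows. Proposition 7 gives only a partial answer for long follow-up. Second, Theorem 8 covers rules whose freedom lies in the first decision, and we have no analogue of (1) for general dynamic admissible sets. Third, we have treated one arm at a time. A contrast between overlapping arms may be easier than either arm.

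For a fixed finite admissible set, $n_{\rm eff}$ eventually equals $n|\mu|$, in agreement with the root-$n$ theory of Meah et al. (2026). Theorem 5 shows when this regime begins, and that no method reaches it sooner without further assumptions. When $n_{\rm eff}$ is much smaller than $n|\mu|$, a uniform guarantee of the usual precision must rest on a model for the weights or the outcomes.

## A Appendix to Section 3

The constants $c,C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A.1 The relay estimator

*Proof of Proposition 4.* The information $\mathcal G$ consists of one function of each patient's record, so patients remain independent given $\mathcal G$. For a patient in fold $t$ who is at risk at a node $u$ of depth $t$, the variable $1-Y_t$ is conditionally Bernoulli with parameter $\pi(u)$.

The relays are disjoint and determined by $\mathcal G$. The variables $\sum_t\omega_tZ_j(t)$ are therefore conditionally independent and lie in $[0,1]$. By (2), a relay for $a$ has conditional mean $\theta^a$. The mean and variance follow, and Hoeffding's inequality gives the coverage. ∎

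It remains to count relays. The first part of the next lemma is a standard argument for configuration functions (Boucheron et al., 2013, Chapter 3).

**Lemma 9.**

1. *Let $N$ be the largest number of disjoint nonempty groups of at most $k$ patients, each satisfying a condition that depends only on the indices and records of its members. Then $\operatorname{Var}N\le k\,\mathbb EN$ and $\mathbb E[1/\max(N,1)]\le(4k+2)/\mathbb EN$.*

2. *Let $B,V$ be independent nonnegative variables whose variances are at most $k$ times their means. Suppose $\mathbb EB\ge c_1\lambda$ and $\mathbb EV\ge c_2\nu$, with $0<\nu\le\lambda$ and $c_1,c_2\in(0,1]$. Then*
$$
\mathbb E\min(B,V)\ge\frac{c_1c_2}{2k+2}\,\nu\min(1,\lambda).
$$

*Proof.* Let $N_{-i}$ be the count without patient $i$. Then $N-N_{-i}\in\{0,1\}$, and the difference vanishes unless $i$ belongs to a fixed optimal family. The Efron–Stein inequality gives

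$$
\operatorname{Var}N\le\mathbb E\sum_i(N-N_{-i})^2\le k\,\mathbb EN.
$$

By Chebyshev's inequality, $\mathbb P(N<\mathbb EN/2)\le4k/\mathbb EN$. Outside this event, $1/\max(N,1)\le2/\mathbb EN$. This proves part 1.

For part 2, use $\min(B,V)\ge BV/(B+V)$, with $0/0=0$, and the Cauchy–Schwarz inequality:

$$
\mathbb E\min(B,V)\ge\frac{(\mathbb E[BV])^2}{\mathbb E[BV(B+V)]}\ge\frac{\mathbb EB\;\mathbb EV}{\mathbb EB+\mathbb EV+2k}.
$$

The last expression increases in both means, so it is at least $c_1c_2\lambda\nu/(2\lambda+2k)$. The claim follows. ∎

*Proof of the upper bounds in Theorem 5.* Since $n_{\rm eff}\le n$, we may assume $n\ge\tau$. Define

$$
\nu(a)=n\mu(a)\ \text{ at leaves},\qquad
\nu(u)=\min\{1,n\mu(u)\}\sum_{v\text{ child of }u}\nu(v)\ \text{ at depths }1,\dots,\tau-1. \tag{3}
$$

By induction, $\nu(v)\le n\mu(v)$ at every node. The sum of $\nu(u)$ over the nodes of depth one is $n_{\rm eff}$.

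For $u$ of depth $t$, let $B(u)$ count the patients of fold $t$ at risk at $u$. Then $\mathbb EB(u)\ge n\mu(u)/(2\tau)$. Let $N(u)$ be the largest number of disjoint partial relays $(i_t,\dots,i_\tau)$ for trajectories through $u$. Partial relays below distinct children use distinct patients, so

$$
N(a)=B(a),\qquad N(u)=\min\Big\{B(u),\sum_{v\text{ child of }u}N(v)\Big\}.
$$

The two arguments of the minimum use different folds, and each is a count of the kind in Lemma 9(1) with $k=\tau$. Backward induction with Lemma 9(2) gives $\mathbb EN(u)\ge c\,\nu(u)$.

Summing over depth one gives $\mathbb EN\ge c\,n_{\rm eff}$. Hence $\mathbb E[1/\max(N,1)]\le C\min(1,n_{\rm eff}^{-1})$. By Proposition 4, the conditional risk is at most $1/(4\max(N,1))$. The length of $\hat I_\gamma$ is at most $\sqrt{2\log(2/\gamma)/\max(N,1)}$. Taking expectations, with Jensen's inequality for the length, proves both bounds. ∎

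### A.2 A splitting lemma

Write $\mathsf B(\varepsilon)=[1-\varepsilon,1+\varepsilon]^2$ and $\rho(x,y)=y/x$.

**Lemma 10.** *For every $\varepsilon\in(0,1)$, there is $\varepsilon^\circ\in(0,\varepsilon]$ with the following property. To each input $\sigma\in\mathsf B(\varepsilon^\circ)$ one can associate random pairs $z=(x,y)$ and $\zeta=(\xi,\eta)$ in $\mathsf B(\varepsilon)$ such that:*

1. *$\rho(z)\rho(\zeta)=\rho(\sigma)$;*
2. *the law of $z$ does not depend on $\sigma$;*
3. *for exponents in $\{0,\dots,\tau\}$, the moment $\mathbb E[x^{i_1}y^{i_2}\xi^{k_1}\eta^{k_2}]$ is a constant multiple of $\sigma_1^{\min(i_1,k_1)}\sigma_2^{\min(i_2,k_2)}$;*
4. *$\zeta=(wy,\rho(\sigma)wx)$, where $(x,y,w)$ has a density with respect to the uniform law on a fixed cube. This density is at least $1/2$ and is uniformly Lipschitz in $\sigma$.*

*Proof.* Let $U$ be uniform on $[1-\varepsilon/8,1+\varepsilon/8]$, and put $m_i=\mathbb EU^i$. The functions $1,U,\dots,U^{2\tau}$ are linearly independent. There are thus polynomials $e_0,\dots,e_{2\tau}$ with $\mathbb E[U^ie_j(U)]=\mathbf 1\{i=j\}$ for $0\le i,j\le2\tau$. Define

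$$
g_{ijk}(\sigma)=\sigma_1^{\min(i,k)}\sigma_2^{\min(j,k)-k},
$$

$$
f_\sigma(x,y,w)=1+\sum_{i,j=0}^{2\tau}\sum_{k=1}^{2\tau}\big(g_{ijk}(\sigma)-1\big)\,m_im_jm_k\,e_i(x)e_j(y)e_k(w).
$$

Since $f_{(1,1)}=1$, we have $f_\sigma\ge1/2$ for $\sigma$ near $(1,1)$. Since $\mathbb Ee_k(U)=0$ for $k\ge1$, averaging $f_\sigma$ over $w$ gives one. So $f_\sigma$ is a density with respect to the law of three independent copies of $U$, and its $(x,y)$-marginal is uniform.

Draw $(x,y,w)$ from this density and define $\zeta$ as in part 4. For small $\varepsilon^\circ$, both pairs lie in $\mathsf B(\varepsilon)$, and parts 1, 2 and 4 hold.

By the choice of the $e_j$, we have $\mathbb E[x^iy^jw^k]=g_{ijk}(\sigma)m_im_jm_k$ for all $i,j,k\le2\tau$. This includes $k=0$, where $g_{ij0}=1$. Therefore

$$
\begin{aligned}
\mathbb E[x^{i_1}y^{i_2}\xi^{k_1}\eta^{k_2}]
&=(\sigma_2/\sigma_1)^{k_2}\,\mathbb E[x^{i_1+k_2}y^{i_2+k_1}w^{k_1+k_2}]\\
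&=\sigma_1^{\min(i_1,k_1)}\sigma_2^{\min(i_2,k_2)}\,m_{i_1+k_2}\,m_{i_2+k_1}\,m_{k_1+k_2},
\end{aligned}
$$

which is part 3. ∎

### A.3 Proof of the lower bounds in Theorem 5

**Step 1: a family of observed laws.** Put $\kappa=\alpha^{1/(2\tau)}$. Attach a pair $z_u=(x_u,y_u)\in[\kappa^{1/4},\kappa^{-1/4}]^2$ to each node of positive depth.

A patient receives the *plan* $a\in\Omega$ with probability $\mu(a)/\alpha$. Given the plan, an *exit stage* $J\in\{0,\dots,2\tau\}$ is drawn according to

$$
\mathbb P(J\ge2t-1\mid a)=\kappa^{2t-1}x_{a[t]},\qquad
\mathbb P(J\ge2t\mid a)=\kappa^{2t}y_{a[t]},\qquad 1\le t\le\tau .
$$

Ratios of consecutive tail probabilities lie in $[\kappa^{3/2},\kappa^{1/2}]$. Each $\mathbb P(J=j\mid a)$ is thus bounded below by a positive constant, and it is affine in the pairs along $a$. With the remaining probability $1-|\mu|/\alpha$, the patient has no plan, draws $a$ from $\mu/|\mu|$, and has $J=0$.

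The patient follows $a$ until the exit stage.

- If $J=2t-1$, the event occurs at time $t$.
- If $J=2t-2$ with $t\le\tau$, the patient takes a fixed inadmissible action at time $t-1$, followed by a fixed record with no event or censoring. If no action is inadmissible there, the patient takes $a_{t-1}$ and has $C_t=1$.
- If $J=2\tau$, the patient completes $a$ without an event.

For $u$ of depth $t$, this gives

$$
r(u)=\mu(u)\kappa^{2t-1}x_u/\alpha\ge\mu(u),\qquad \pi(u)=\kappa\rho(z_u).
$$

At each decision, one of $p^\Omega_s$ and $p^C_{s+1}$ equals one. The other is an average of ratios of consecutive tail probabilities, multiplied by $|\mu|/\alpha$ when $s=0$. All weights are therefore at most $\alpha\kappa^{-3\tau/2}/|\mu|\le1/|\mu|$. The law belongs to $\mathcal P_0(\mu)$ whenever all $\theta^a$ are equal.

**Step 2: priors under which all trajectories have the same value.** Set $\beta_{\tau+1}=0$ and $\beta_t=\kappa(\omega_t+\beta_{t+1})$, so that $\beta_t>0$ for $t\le\tau$. For $t<\tau$, define the linear map

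$$
T_t(\xi,\eta)=\Big(\xi,\ \eta+\frac{\omega_t}{\beta_{t+1}}(\eta-\xi)\Big).
$$

It fixes $(1,1)$ and satisfies

$$
\omega_t+\beta_{t+1}\rho(T_t\zeta)=(\omega_t+\beta_{t+1})\rho(\zeta). \tag{4}
$$

Choose $\varepsilon_\tau>0$ with $\mathsf B(\varepsilon_\tau)\subset[\kappa^{1/4},\kappa^{-1/4}]^2$. For $t=\tau-1,\dots,1$, choose $\varepsilon'_t\in(0,\varepsilon_\tau]$ with $T_t\mathsf B(\varepsilon'_t)\subset\mathsf B(\varepsilon_{t+1})$. Let $\varepsilon_t$ be the input radius that Lemma 10 provides for $\varepsilon'_t$.

Call $u$ *sparse* if $n\mu(u)\le1$. Descendants of a sparse node are sparse. For $0\le\delta\le\varepsilon_1$, give every node of depth one the input $\sigma_u=(1,1+\delta)$, and proceed down the tree.

- At a sparse node of depth $t<\tau$, draw $(z_u,\zeta_u)$ by Lemma 10, with radius $\varepsilon'_t$, input $\sigma_u$ and fresh randomness.
- At any other node of depth $t<\tau$, set $z_u=(1,1)$ and $\zeta_u=\sigma_u$.
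- In both cases, give every child the input $T_t\zeta_u$.
- At a leaf, set $z_u=\sigma_u$.

Inputs at depth $t$ stay in $\mathsf B(\varepsilon_t)$, so the construction is well defined.

For $a\in\Omega$, put $V_{\tau+1}=0$ and $V_t=\pi(a[t])(\omega_t+V_{t+1})$, so that $V_1=\theta^a$. Backward induction using (4) and Lemma 10(1) gives $V_t=\beta_t\rho(\sigma_{a[t]})$. Consequently,

$$
\theta^a=\beta_1(1+\delta)\quad\text{for every }a\in\Omega\text{ and every draw from the prior.} \tag{5}
$$

Let $Q_\delta$ be the joint law of the plans and exit stages of all $n$ patients, averaged over the prior. The observed sample is obtained from these by a randomization that does not depend on $\delta$. It therefore suffices to compare $Q_\delta$ with $Q_0$.

**Step 3: moments that omit a depth.** Let $u$ be a sparse node or a leaf, of depth $t$. Let $\mathfrak m$ be a monomial of degree at most $\tau$ in the coordinates of the pairs $z_v$ at or below $u$. Write $d_s(\mathfrak m)$ for its degree in the variables of depth $s$. We claim that

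$$
\mathbb E[\mathfrak m\mid\sigma_u=\sigma]\ \text{ is a polynomial in }\sigma\text{ of degree at most }\min_{t\le s\le\tau}d_s(\mathfrak m). \tag{6}
$$

This is immediate at a leaf. Otherwise, the subtrees of the children are independent given $(z_u,\zeta_u)$. By induction and linearity of $T_t$, their combined contribution is a polynomial in $\zeta_u$. A sum of minima is at most the minimum of the sums, so its degree is at most $\min_{s>t}d_s(\mathfrak m)$.

The remaining factor has degree $d_t(\mathfrak m)$ in $z_u$. Since $\min(i_1,k_1)+\min(i_2,k_2)\le\min(i_1+i_2,k_1+k_2)$, Lemma 10(3) proves (6).

**Step 4: blocks that carry no information.** On each trajectory, take the first node of positive depth that is sparse or is a leaf. Call its subtree a *block*. The blocks partition $\Omega$. Their roots have deterministic inputs, and all pairs above them equal $(1,1)$. Given the plans, exit stages in different blocks are thus independent under $Q_\delta$. By (3),

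$$
\sum_{u\text{ block root}}\nu(u)=n_{\rm eff}. \tag{7}
$$

Fix the plans, and let $K(v)$ count those passing through $v$. Call a node $v$ of depth $t$ *crowded* if some trajectory $a$ through $v$ satisfies

$$
K(a[s])\ge\tau-s+1\qquad\text{for all }s=t,\dots,\tau .
$$

The likelihood of the exit stages in a block is a product of one affine factor per patient. It expands into monomials that have, for each $v$, degree at most $K(v)$ in the variables at or below $v$. Call such monomials *feasible*.

We show by backward induction that, if a node $v$ of a block is not crowded, then every feasible monomial in the variables at or below $v$ has a conditional mean that does not depend on $\sigma_v$. If $v$ is a leaf, then $K(v)=0$ and the monomial is one. For $v$ of depth $t<\tau$, there are two cases.

- If $K(v)\le\tau-t$, the monomial omits one of the $\tau-t+1$ depths. Its conditional mean is constant by (6).
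- If $K(v)\ge\tau-t+1$, no child is crowded, since otherwise $v$ would be. Each child contributes a constant by induction. The remaining factor is a function of $z_v$, whose law does not depend on $\sigma_v$ by Lemma 10(2).

Hence the exit stages in a block whose root is not crowded have the same conditional law under $Q_\delta$ and $Q_0$.

**Step 5: the other blocks.** If two probability vectors satisfy $|\log(p_j/p'_j)|\le\epsilon$ for all $j$, then $|p_j-p'_j|\le\epsilon(p_j+p'_j)$, and so

$$
\operatorname{KL}(p\,\|\,p')\le\sum_j(p_j-p'_j)\log(p_j/p'_j)\le2\epsilon^2. \tag{8}
$$

Suppose a block is a single leaf $a$. Then $z_a$ is deterministic and Lipschitz in $\delta$, and the patients are independent. By (8), the block contributes at most $C\delta^2K(a)$ to the conditional divergence. The expectation of this bound is at most $C\delta^2\nu(a)$.

Suppose instead that its root $u$ has depth $t<\tau$. The plans visit at most $\tau K(u)$ nodes of the block, and the unvisited nodes integrate out. Fix the latent triples $(x,y,w)$ at the visited internal nodes. Every input is then a Lipschitz function of $\delta$, as a composition of at most $\tau$ uniformly Lipschitz maps.

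By Lemma 10(4) and Step 1, the joint density of these triples and of the exit stages is a product of at most $(\tau+1)K(u)$ factors. Each factor is bounded below and Lipschitz in $\delta$. The log-ratio between $\delta$ and $0$ is thus at most $CK(u)\delta$ in absolute value, and this bound survives integration over the triples. By (8) and Step 4, the block contributes at most

$$
C\delta^2K(u)^2\,\mathbf 1\{u\text{ is crowded}\}.
$$

If $u$ is crowded, there are a trajectory $a$ and distinct patients $i_\tau,\dots,i_t$, chosen in this order, such that the plan of $i_s$ passes through $a[s]$. For a fixed choice of these patients, the number $B$ of other plans through $u$ is independent of their plans. It is binomial with mean at most $1/\alpha$. A union bound gives

$$
\mathbb E\big[K(u)^2\mathbf 1\{u\text{ is crowded}\}\big]
\le\mathbb E(\tau+B)^2\sum_{a\text{ through }u}\ \prod_{s=t}^\tau\frac{n\mu(a[s])}{\alpha}
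\le C\nu(u).
$$

The last inequality holds because every node of this block is sparse.

**Step 6: conclusion.** The law of the plans does not depend on $\delta$. The chain rule and (7) yield

$$
\operatorname{KL}(Q_\delta\,\|\,Q_0)\le C\delta^2n_{\rm eff}.
$$

Take $\delta=c\min(1,n_{\rm eff}^{-1/2})$ with $c$ small. By Pinsker's inequality, the total variation distance between $Q_\delta$ and $Q_0$ is at most $1/4$.

By (5), both priors are supported on $\mathcal P_0(\mu)$, and their target values differ by exactly $\beta_1\delta$. Every estimator therefore errs by at least $\beta_1\delta/2$ with probability at least $3/8$ under one of the two mixtures. This proves the risk bound.

An interval with coverage $1-\gamma$ contains both target values with $Q_0$-probability at least $1-2\gamma-1/4\ge1/4$. Its expected length under $Q_0$ is thus at least $\beta_1\delta/4$. ∎

### A.4 Proof of Proposition 7

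For the lower bound, let each patient follow the drawn trajectory, without event or censoring, for its first $\tau-k$ actions. The last $k$ depths of the tree are $M$ disjoint chains. At each of the last $k$ decisions, one of the two actions is inadmissible.

Apply the construction of Appendix A.3 to these chains, with horizon $k$. The resulting laws belong to $\mathcal P_0(\mu)$ and have no natural censoring. The observed prefixes give no information on $\delta$ beyond the plans and exit stages, which were already revealed. The effective sample size is $M\min\{np,(np)^k\}\le M(np)^k$, which gives the lower bound.

For the upper bound, fix $a\in\Omega$ and write $\pi_t=\pi(a[t])$. Let $N_t$ be the number of patients at risk at $a[t]$. Let $\tilde\pi_t$ be the fraction of them who survive the interval, with $\tilde\pi_t=\pi_t$ if $N_t=0$. Then

$$
\prod_t\tilde\pi_t-\prod_t\pi_t=\sum_t\Big(\prod_{s<t}\tilde\pi_s\Big)(\tilde\pi_t-\pi_t)\prod_{s>t}\pi_s ,
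$$

and the summands are martingale differences. Since $N_t$ is binomial with mean at least $np$, we have $\mathbb E[\mathbf 1\{N_t>0\}/N_t]\le2\,\mathbb E[1/(N_t+1)]\le2/(np)$. The second moment of the sum is therefore at most

$$
\frac2{np}\sum_t(1-\pi_t)\prod_{s>t}\pi_s\le\frac2{np},
$$

because the sum telescopes. The Kaplan–Meier estimator equals $\prod_t\tilde\pi_t$ unless $N_\tau=0$. That event has probability at most $e^{-np}\le1/(np)$, and the squared error on it is at most one. ∎

## B Appendix to Section 4

Put $n_*=M\min\{np,(np)^d\}$. The rate in Theorem 8 is of order $\min(1,1/n_*)$.

*Proof of the upper bound.* We may assume $n\ge d$. Use $d$ folds of equal size, indexed by $\mathcal T$. A relay for version $j$ consists of one patient from each fold $b$ who is at risk at $(j,b)$. Choose a largest disjoint family of relays using only these at-risk indicators. Its size is $N=\sum_j\min_bB_{j,b}$, where $B_{j,b}$ counts the patients of fold $b$ at risk at $(j,b)$.

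To evaluate a relay, start at the empty history. At a history $b$ of length $t-1$, read $(Y_t,X_t)$ from the member in fold $b$. Return zero if $Y_t=1$, and otherwise move to $(b,X_t)$. Return one after $\tau$ steps without an event.

Given the at-risk indicators, the outputs are independent. By the g-formula, a relay for $j$ has a Bernoulli output with mean $S^j(\tau)$. The average output, or $1/2$ when $N=0$, thus has risk at most $\mathbb E[1/(4\max(N,1))]$.

For fixed $j$, the counts $B_{j,b}$ are independent and have means at least $c\,np$. Applying Lemma 9(2) a total of $d-1$ times gives $\mathbb EN\ge c\,n_*$. Lemma 9(1) concludes. Hoeffding's inequality also gives a confidence interval, as in Proposition 4. ∎

*Proof of the lower bound.* Each patient receives plan $j$ with probability $p/\alpha$. A patient with no plan deviates at time $0$. Each version has its own parameter vector $z=(x_b,y_{b\ell})_{b\in\mathcal T,\,\ell\le L}$, with coordinates in $[\kappa^{1/4},\kappa^{-1/4}]$. Given the plan, for $b$ of length $t-1$, set

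$$
\mathbb P(\text{at risk at }b)=\kappa^{2t-1}L^{1-t}x_b,\qquad
\mathbb P(\text{at risk at }b,\ Y_t=0,\ X_t=\ell)=\kappa^{2t}L^{-t}y_{b\ell}.
$$

All exits other than events are deviations, followed by a fixed record. As in Step 1 of Appendix A.3, every outcome probability is affine in $z$ and bounded below. The resulting law belongs to $\mathcal P_L(p)$.

Write $z=(x_\varnothing,z')$, where $\varnothing$ is the empty history, and let $b[t]$ denote the first $t$ entries of $b$. The survival probability of the version is $\kappa^\tau F(z')/x_\varnothing$, where

$$
F(z')=L^{-\tau}\sum_{b\in\{1,\dots,L\}^\tau}\frac{\prod_{t=1}^\tau y_{b[t]}}{\prod_{t=1}^{\tau-1}x_{b[t]}}.
$$

The vector $z_\delta=(F(z')/(1+\delta),z')$ therefore gives survival $\kappa^\tau(1+\delta)$. It is a valid parameter when $\delta$ is small and $z'$ lies in a small cube around $(1,\dots,1)$.

If $np>1$, take $z'=(1,\dots,1)$ for every version. By (8), the divergence between the samples at $\delta$ and at $0$ is at most $C\delta^2Mnp=C\delta^2n_*$.

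Suppose now that $np\le1$. We first show that no nonzero polynomial of degree below $d$ vanishes on the graph $x_\varnothing=F(z')$ over the cube. Write $F=G/H$, where $H=\prod_{b\in\mathcal T\setminus\{\varnothing\}}x_b$ and $G$ is a polynomial in $z'$. No factor $x_b$ of $H$ divides $G$, because $F\to\infty$ when $x_b\downarrow0$ with all other coordinates equal to one. So $G$ and $H$ are coprime.

A polynomial vanishing on the graph has $F$ as a root in the variable $x_\varnothing$, over the field $\mathbb R(z')$. By Gauss's lemma, it is divisible by $x_\varnothing H-G$ in $\mathbb R[z]$. This divisor has degree at least $d$, which proves the assertion.

Let $\phi$ be the vector of all monomials in $z$ of degree below $d$. Write $\mathbb E_*$ for expectation with $z'$ uniform on the cube. By the assertion, $\Gamma_\delta=\mathbb E_*[\phi(z_\delta)\phi(z_\delta)^{\mathsf T}]$ is invertible at $\delta=0$, and hence for small $\delta$. Define

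$$
f_\delta(z')=1+\phi(z_\delta)^{\mathsf T}\Gamma_\delta^{-1}\big(\mathbb E_*\phi(z_0)-\mathbb E_*\phi(z_\delta)\big).
$$

Then $f_\delta=1+O(\delta)$ uniformly, and $\mathbb E_*[f_\delta\phi(z_\delta)]=\mathbb E_*\phi(z_0)$. Since $\phi$ contains the constant monomial, $f_\delta$ is a probability density for small $\delta$.

Draw $z'$ from $f_\delta$ independently for each version, and use the parameter $z_\delta$. Given the plans, a version with $K$ patients has a likelihood of degree at most $K$ in $z$. If $K<d$, its mixture law does not depend on $\delta$. Otherwise its log-likelihood ratio is at most $CK\delta$ in absolute value, and (8) bounds its divergence by $CK^2\delta^2$.

The union bound of Step 5 gives $\mathbb E[K^2\mathbf 1\{K\ge d\}]\le C(np)^d$. The total divergence is thus at most $C\delta^2M(np)^d=C\delta^2n_*$.

In both cases, Step 6 with $\delta=c\min(1,n_*^{-1/2})$ completes the proof. ∎
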